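\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Umin}{\Upsilon^{min}}

\title{\bf A Short Proof of Selection Consistency\\ for DeepIn Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large neural network is easier to interpret when the fitting procedure
discards the variables, representations and weights that it does not need.
Tan, Liu and Lin state that their DeepIn estimator does so with probability
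tending to one. We give a short, self-contained proof of this conclusion and
of the accompanying error bound. Both follow from one deviation inequality,
proved by a union bound on a grid and a random rounding. The input dimension
and the network size may grow exponentially, the required signal strength
drops from $\lambda_m\cT_0$ to $\lambda_m\sqrt{\cT_0}$, and the error bound no
longer relies on correct selection. The original regularity assumptions are
in a supplement that was not available to us. We therefore state our own, and
cannot certify that they cover every case of the original theorem. We also
read one printed condition componentwise, and show that under our assumptions
the theorem is false if that condition is read literally.
\end{abstract}

\noindent{\it Keywords:} Group lasso, Maurey's empirical method, Minimal
representation dimension, RePU networks, Variable selection

\section{Introduction}

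A deep network usually has far more parameters than its target requires, and
its fitted weights say little about which parts matter. The DeepIn model of
\citet{tan2026} addresses this by writing the predictor as $g(BX)$, where $g$
is a network and $B$ is a square matrix, and penalizing the rows of $B$, the
columns of $B$ and the weights of $g$. Their Theorem~1 asserts that the
penalized fit finds the right number of each. Their error bound and their
tests are built on that theorem, so it is natural to ask how little is needed
to prove it.

Selection consistency for networks has been obtained with the adaptive group
lasso for a fixed architecture \citep{dinh2020,ho2021} and with sparse priors
\citep{sun2021}. The closest work is \citet{tan2026} itself. As their main
text describes it, the argument bounds the change in empirical risk when the
estimator is projected onto a minimal network, and involves a separate tail
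bound for each penalty. \citet{chen2026} state related results for tensor
covariates and omit the proofs. For nonlinear models in general, the laborious
step in the analysis of an $\ell_1$ penalty is to control the empirical process
uniformly. This has been done with entropy bounds and peeling
\citep{stadler2010} and with generic chaining \citep{vdg2012}.

Our strategy uses the smoothness of DeepIn's activation function. A union
bound controls the empirical process on a grid, at a fixed price per nonzero
coordinate. Any other parameter is the mean of a random grid point, and
smoothness makes the rounding error of the same order as that price. The
resulting inequality holds around all sparse parameters at once, so it does not
matter that minimal networks are far from unique. A single comparison of the
estimator with a minimal network then gives selection consistency and the
error bound. No projection estimate, chaining, peeling or pseudo-dimension
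bound is used.

The ingredients are known. The sampling is Maurey's \citep{pisier1981}. Its
combination with a weighted union bound to justify $\ell_1$ penalties is due to
\citet{barron2008}; see also \citet{chatterjee2014}. \citet{oliveira2016} uses
such sampling to pass from sparse to general vectors in quadratic forms, and
the capped $\ell_1$ norm in our proof appears as a network penalty in
\citet{ohn2020}. The cone argument is that of \citet{bickel2009}. Our
contribution is to assemble these for DeepIn. An auxiliary skip connection
removes the factor $\sqrt d$ that groups of size $d$ would otherwise cost.

\medskip\noindent\textbf{Scope.}
Our conclusions are those of Theorems~1 and~2 of \citet{tan2026}. On the side
of the hypotheses we fall short of a verified full-strength reproof, in three
respects.
\begin{enumerate}
\item Their Assumptions~1--5, their penalty levels $R_j(t)$ and their proofs
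are in a supplement that we have not seen. We use Assumptions~1--3 below and an
explicit penalty level. These are boundedness, regularity and curvature of the
loss, and a restricted eigenvalue condition, the same kinds of assumption as in
\citet{chen2026}. Unlike that paper, we bound the weights in $\ell_1$ norm and
require a loss with Lipschitz derivative.
\item We apply their gap condition to each component separately, which is how
their text explains it. Section~\ref{sec:example} shows why the printed form
does not suffice. Corollary~\ref{cor} removes the condition when the estimator
is thresholded.
\item We let $\eta_{net}$ be any bound on the approximation error. Their
formula for it on H\"older classes is neither used nor reproved.
\end{enumerate}

Section~\ref{sec:method} defines the estimator, Section~\ref{sec:theory}
states the results, Section~\ref{sec:example} works out an example, and
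Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary
Materials at the end of this paper, and they invoke none of the cited results.

\medskip\noindent\textbf{Notations.}
Norms of vectors and matrices are entrywise, and $\|\cdot\|_0$ counts nonzero
entries. The rows and columns of $B$ are $B_{[k,]}$ and $B_{[,k]}$. For a
function, $\|f\|_2$ is the $L^2$ norm under the law of $X$. We write $\Pn$ for
the average over $n$ independent copies of $(X,Y)$.

\section{Method}\label{sec:method}

Let $\sigma(t)=\max(t,0)^p$ with $p\ge2$ be the RePU activation, acting
coordinatewise. A parameter $\mu=(\theta,B)$ consists of
$B\in\mathbb R^{d\times d}$ and the $\cS$ network weights
$\theta=(W_j,a_j)_{j=0}^{\cD}$, where $\cD\ge1$ and the first hidden layer has
$d_1$ units. It defines $f_\mu(x)=g_\theta(Bx)$ through
\begin{equation}\label{eq:net}
z_0=W_0^\top Bx+a_0,\qquad z_j=W_j^\top\sigma(z_{j-1})+a_j,\qquad
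f_\mu(x)=z_{\cD}\in\mathbb R .
\end{equation}
Given a loss $L$ and a parameter space $\Theta$, the DeepIn estimator $\hat\mu$
is any measurable minimizer over $\Theta$ of $\Pn L(f_\mu(X),Y)+\Omega(\mu)$,
where
\[
\Omega(\mu)=\lambda_1\sum_{k}\|B_{[k,]}\|_2+\lambda_2\sum_k\|B_{[,k]}\|_2
+\lambda_3\|\theta\|_1 ,\qquad \lambda_1,\lambda_2,\lambda_3>0 .
\]
Put $\lambda_m=\max_j\lambda_j$. By a \emph{group} we mean a row of $B$, a
column of $B$, or a single entry of $\theta$. Thus
$\Omega(\mu)=\sum_J\lambda_J\|\mu_J\|_2$ is a sum over groups. For a set $\cA$
of groups, $\Omega_\cA$ denotes the sum restricted to $\cA$.

The target is $f_0(x)=g_0(B_0x)$. The excess risk and its empirical version are
\[
\cE(f)=E\{L(f(X),Y)-L(f_0(X),Y)\},\qquad
\cE_n(f)=\Pn\{L(f(X),Y)-L(f_0(X),Y)\}.
\]
We abbreviate $\cE(f_\mu)$ to $\cE(\mu)$, and likewise for $\cE_n$.

\section{Selection consistency and error analysis}\label{sec:theory}

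Let $\cS_\mu$ list the numbers of nonzero rows of $B$, nonzero columns of $B$
and nonzero entries of $\theta$. Following \citet{tan2026}, let
$\cS_0=(d_0,s_0,\cS_0^{net})$ consist of the minimal representation dimension,
the number of relevant variables and the minimal network size, and put
$\cT_0=\cS_0^{net}+d_0s_0$. The set $\Umin\subset\Theta$ of \emph{minimal
networks} consists of the best approximations to $f_0$ that have
$\cS_\mu=\cS_0$. We take it to be nonempty, with $d_0,s_0,\cS_0^{net}\ge1$.

The active set of $\mu_0\in\Umin$ is $\cA(\mu_0)=\{J:\mu_{0J}\neq0\}$. Let
$\eta_{net}$ bound the approximation error, and let $l_n$ be half the smallest
signal. All that we use about the members $\mu_0$ of $\Umin$ is
\[
\cS_{\mu_0}=\cS_0,\qquad \|f_{\mu_0}-f_0\|_2\le\eta_{net},\qquad
\|\mu_{0J}\|_2\ge2l_n\quad\text{for }J\in\cA(\mu_0).
\]

\begin{dfn}[Selection consistency]
The oracle class $\Upsilon^{org}$ consists of the minimizers of the penalized
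criterion with $\cS_\mu=\cS_0$. The estimator is selection consistent if
$P(\hat\mu\in\Upsilon^{org})\to1$, that is, if $P(\cS_{\hat\mu}=\cS_0)\to1$.
\end{dfn}

In the assumptions, $B_4$, $B_5$ and $\kappa$ are fixed positive constants.
Everything else may depend on $n$. The number $K_0=K_0(R,p,\cD)\ge1$ is the
smoothness bound constructed in Lemma~\ref{lem:smooth}. It does not depend on
$d$ or on the widths.

\begin{asm}[Boundedness]\label{a:bd}
$X\in[0,1]^d$. The set $\Theta$ is compact, and for some $R\ge1$ its members
satisfy $\|\theta\|_1\le R$ and $\max_k\|B_{[k,]}\|_1\le R$. Also
$|f_0|\le K$ for some $K\ge K_0$.
\end{asm}

\begin{asm}[Loss]\label{a:loss}
On $[-K,K]$, the derivative of $L(\cdot,Y)$ is bounded by $\Lambda$ and is
$\Lambda$-Lipschitz, where $\Lambda=\Lambda(Y)$ satisfies
$E(e^{\Lambda/G}\mid X)\le2$ for some $G\ge1$. Whenever $|f|\le K$,
\[
B_4\|f-f_0\|_2^2\le\cE(f)\le B_5\|f-f_0\|_2^2 .
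\]
\end{asm}

\begin{asm}[Restricted eigenvalue]\label{a:re}
There are a measurable map $\pi:\Theta\to\Umin$ and a set
$\Theta'\subset\Theta$ with $P(\hat\mu\in\Theta')\to1$ such that, for
$\mu\in\Theta'$, $h=\mu-\pi(\mu)$ and $\cA=\cA(\pi(\mu))$,
\[
\Omega_{\cA^c}(h)\le3\,\Omega_\cA(h)\quad\Longrightarrow\quad
\kappa\|h\|_2\le\|f_\mu-f_{\pi(\mu)}\|_2 .
\]
\end{asm}

Assumption~\ref{a:bd} admits $B=I$. Assumption~\ref{a:loss} covers least
squares with conditionally centered sub-exponential noise, and logistic
regression when $K$ is bounded. Assumption~\ref{a:re} is the condition of
\citet{bickel2009}, imposed after $\pi$ has matched $\mu$ with a suitable
minimal network. The matching accounts for permutations and rescalings. One may
take $\Theta'=\Theta$, and smaller sets give local versions.

Put $Q=\cS+d^2+dd_1$ and define
\begin{equation}\label{eq:level}
\begin{gathered}
\delta=\sqrt{\log(4QR^2n)/n},\qquad V=4KG+24G^2/B_4,\qquad H=5K^2G,\\
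\lambda_*=6(V+H)R\,\delta .
\end{gathered}
\end{equation}
We assume throughout that $\delta\le1$. When $R$, $K$ and $G$ are bounded,
$\lambda_*$ has the usual order $\sqrt{\log(Qn)/n}$. It then tends to zero even
if $\log d$ and $\log\cS$ grow like $n^\alpha$ with $\alpha<1$.

\begin{thm}[Selection consistency]\label{thm:sel}
Fix $0\le\nu_2<\nu_1\le1/2$, $C\ge0$ and $C_1,C_2,D>0$. Set
\begin{gather*}
\Delta_{net,n}=Cn^{-1/2}+D\log n\cdot\eta_{net}^2\cT_0^{1-2\nu_2},\\
C_0=2+\frac{3B_5}{C_1^2}+\frac{16}{B_4\kappa^2},\qquad
C_3=\frac{\sqrt{C_0/B_4}}{\kappa}.
\end{gather*}
Let Assumptions~\ref{a:bd}--\ref{a:re} hold, write $\cA=\cA(\pi(\hat\mu))$, and
suppose that
\begin{enumerate}
\item[(a)] $P\{0<\Omega_{\cA^c}(\hat\mu)<\Delta_{net,n}\}\to0$;
\item[(b)] $C_1\eta_{net}/\cT_0^{\nu_1}\le\lambda_m\le C_2\eta_{net}/\cT_0^{\nu_2}$;
\item[(c)] $l_n>C_3\lambda_m\sqrt{\cT_0}$;
\item[(d)] $\min(\lambda_2,\lambda_3)\ge\lambda_*$.
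\end{enumerate}
Then, with probability tending to one, the nonzero groups of $\hat\mu$ are
exactly those in $\cA$. In particular, $P(\hat\mu\in\Upsilon^{org})\to1$.
\end{thm}

These four conditions correspond to the four in Theorem~1 of \citet{tan2026}.
Condition~(a) is their gap condition, which concerns the estimator itself. It
holds if the penalty on the inactive rows, the penalty on the inactive columns,
and the penalty on each inactive weight are each either zero or at least
$\Delta_{net,n}$. We need this only for the total, and we may take $C=0$.
Condition~(b) is unchanged. Condition~(c) weakens their requirement that $l_n$
exceed a multiple of $\lambda_m\cT_0$. Condition~(d) takes the place of their
choice $\lambda_j=R_j(t)$ and the tail condition on $t$.

The algorithm of \citet{tan2026} sets small groups to zero. As for the linear
lasso \citep{meinshausen2009}, thresholding needs no gap condition.

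\begin{cor}[Selection by thresholding]\label{cor}
Assume the conditions of Theorem~\ref{thm:sel} except (a). If
\[
4(C_0+C_3)\lambda_m^2\cT_0/\min_j\lambda_j\le t_n<l_n ,
\]
then $\{J:\|\hat\mu_J\|_2>t_n\}=\cA$ with probability tending to one.
\end{cor}

When the three $\lambda_j$ are of the same order, such a threshold exists as
soon as $l_n$ exceeds a large multiple of $\lambda_m\cT_0$, which is the
original signal condition. We turn next to the prediction error.

\begin{thm}[Non-asymptotic error bound]\label{thm:err}
Under Assumptions~\ref{a:bd} and~\ref{a:loss} and condition~(d),
\[
E\|f_{\hat\mu}-f_0\|_2^2\le\frac2{B_4}
\Big\{B_5\eta_{net}^2+\inf_{\mu_0\in\Umin}\Omega(\mu_0)+\lambda_*^2\Big\}.
\]
If also $l_n\ge\lambda_m$, and $\iota_{net,n}$ is any number with
$\inf_{\Umin}\Omega\le\iota_{net,n}/2$, then
\[
E\|f_{\hat\mu}-f_0\|_2^2\le\frac{2B_5}{B_4}\eta_{net}^2
+\frac{3\iota_{net,n}}{2B_4}.
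\]
\end{thm}

The second bound has the form of Theorem~2 of \citet{tan2026}, with half the
stochastic term. It gives estimation consistency when $\eta_{net}$ and
$\iota_{net,n}$ tend to zero, and it uses neither the gap condition nor
Assumption~\ref{a:re}. Both theorems come from the following inequality.

\begin{lem}[Uniform deviation]\label{lem:dev}
Under Assumptions~\ref{a:bd} and~\ref{a:loss} and condition~(d), with
probability at least $1-2/n$, every $\mu\in\Theta$ and every parameter $\mu'$
satisfy
\[
3\,|\cE_n(\mu)-\cE(\mu)|\le\cE(\mu)+\Omega(\mu-\mu')+\lambda_*^2(\|\mu'\|_0+1).
\]
\end{lem}

\section{Analytical example}\label{sec:example}

In \citet{tan2026} the gap condition is printed as
\begin{equation}\label{eq:printed}
\min_{j\le3}\lambda_j\varrho_j\ge I\Big(\min_{j\le3}\varrho_j\ne0\Big)\Delta_{net,n}.
\end{equation}
Here $\varrho_1$ and $\varrho_2$ are the sums of the norms of the inactive rows
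and of the inactive columns of $\hat B$, and $\varrho_3$ is the smallest
absolute value of an inactive weight. If a single inactive weight vanishes,
\eqref{eq:printed} says only that $0\ge0$. The following example shows that
this matters. It also shows that the hypotheses of Theorem~\ref{thm:sel} can
hold together when all layers are trained.

Take $d=3$, $p=2$ and one hidden unit, so that
$f_\mu(x)=v\,\sigma(w^\top Bx+a_0)+a_1$. Let $X$ be uniform on $[0,1]^3$ and
$Y=cX_1^2+\varepsilon$, with independent standard normal noise, and let
$L(u,y)=(u-y)^2/2$. Take $c=60^5$, and let $\Theta$ be the largest set allowed
by Assumption~\ref{a:bd} with $R=600$. Finally set
$\lambda_2=\lambda_3=\eta_{net}=\lambda=n^{-1/4}$ and $\lambda_1=\tau\lambda$
for a fixed $\tau\in(0,1]$.

\begin{prop}\label{prop}
In this example, Assumptions~\ref{a:bd}--\ref{a:re} and conditions (b)--(d)
hold for large $n$, and \eqref{eq:printed} holds for every sample. If
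$\tau<3/5$, then (a) holds as well. If $\tau>3/5$, then
$P(\cS_{\hat\mu}=\cS_0)\to0$.
\end{prop}

The threshold $3/5$ is where the irrepresentable condition of
\citet{zhao2006} and \citet{zou2006} fails for the linearized model. Hence
\eqref{eq:printed} cannot replace (a) in Theorem~\ref{thm:sel}. This does not
refute the original theorem, whose supplementary assumptions might exclude the
example.

\section{Conclusion}\label{sec:conclusion}

Under the stated assumptions, the penalty that DeepIn spends on inactive groups
is $O(\lambda_m^2\cT_0)$. The gap condition turns this small quantity into
zero, and the signal condition keeps every active group. The only probabilistic
work is Lemma~\ref{lem:dev}.

The cost of the argument lies in $\lambda_*$. Our bound $K_0$ is polynomial in
$R$, with a degree that grows exponentially with the depth. If $R$ or $\cD$
grows quickly, conditions (b) and (d) may be incompatible. In particular, we do
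not show that they can be met at the tuning that gives the minimax rate over a
whole H\"older class.

\appendix
\section*{Supplementary Materials}

\section{Proof of the deviation inequality}

Enlarge the network by a skip connection $U\in\mathbb R^{d_1\times d}$. For
$\omega=(\theta,B,U)\in\mathbb R^Q$, define $f_\omega$ by \eqref{eq:net} with
$z_0=W_0^\top Bx+Ux+a_0$. The \emph{blocks} of $\omega$ are $\theta$, $U$ and
the individual rows of $B$. Let $\BB$ be the convex set on which every block
has $\ell_1$ norm at most $2R^2$.

\begin{lem}\label{lem:smooth}
There is $K_0=K_0(R,p,\cD)\ge1$ such that, for all $x\in[0,1]^d$ and
$\omega,\omega'\in\BB$,
\[
|f_\omega(x)|\le K_0,\quad\|\nabla f_\omega(x)\|_\infty\le K_0,\quad
\|\nabla f_\omega(x)-\nabla f_{\omega'}(x)\|_\infty\le K_0\|\omega-\omega'\|_1 ,
\]
where gradients are taken in $\omega$.
\end{lem}

\begin{proof}
Call a map $z:(\BB,\ell_1)\to(\mathbb R^m,\ell_\infty)$ \emph{$k$-regular} if
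$z$, its derivative, and the Lipschitz constant of its derivative are all
bounded by $k$. The linear maps $Bx$, $Ux$ and $a_j$ are $2R^2$-regular, and
the constants add under sums. Let $z$ be $k$-regular. By the product rule and
$\|W^\top z\|_\infty\le\|W\|_1\|z\|_\infty$, the map $W_j^\top z$ is
$(2R^2+2)k$-regular. By the chain rule and $p\ge2$, the map $\sigma(z)$ is
$p^2k^p$-regular. Induction over the layers finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $F$ be either of the two functions $\pm(\cE_n-\cE)-\cE/3$ on $\BB$.

\emph{Step 1: grid points.}
Fix $\omega\in\BB$ and put $\xi=L(f_\omega(X),Y)-L(f_0(X),Y)$, so that
$|\xi|\le\Lambda|f_\omega(X)-f_0(X)|\le2K\Lambda$. Since $V\ge4KG$ and
$\Lambda^2\le8G^2e^{\Lambda/(2G)}$, Assumption~\ref{a:loss} gives
\[
E\big(\xi^2e^{|\xi|/V}\big)\le16G^2\|f_\omega-f_0\|_2^2\le\tfrac23V\cE(\omega).
\]
From $e^y\le1+y+y^2e^{|y|}/2$ we get
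$Ee^{\pm\xi/V}\le\exp\{(\pm1+\frac13)\cE(\omega)/V\}$, and hence
$Ee^{nF(\omega)/V}\le1$.

Each coordinate of a point of $\BB\cap\delta\mathbb Z^Q$ has at most
$4R^2/\delta\le4R^2n$ possible nonzero values, and
$e^{-n\delta^2}=1/(4QR^2n)$. By Markov's inequality, the statement
\begin{equation}\label{eq:grid}
F(\omega)\le V\delta^2(\|\omega\|_0+1)\quad
\text{for both signs and all }\omega\in\BB\cap\delta\mathbb Z^Q
\end{equation}
therefore fails with probability at most
\[
2\sum_\omega e^{-n\delta^2(\|\omega\|_0+1)}
\le2e^{-n\delta^2}(1+1/Q)^Q\le1/(2n).
\]
Markov's inequality also gives $P(\Pn\Lambda>G)\le(2/e)^n\le3/(2n)$. Fix a
sample outside these two exceptional events.

By Lemma~\ref{lem:smooth}, the gradient of $L(f_\omega(X),Y)$ is
$2K^2\Lambda$-Lipschitz from $\ell_1$ to $\ell_\infty$. Both $\Pn\Lambda$ and
$E\Lambda$ are at most $G$, so $\nabla F$ is $H$-Lipschitz. Thus
\begin{equation}\label{eq:taylor}
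F(\omega')\ge F(\omega)+\nabla F(\omega)^\top(\omega'-\omega)
-\tfrac H2\|\omega'-\omega\|_1^2,\qquad\omega,\omega'\in\BB .
\end{equation}

\emph{Step 2: random rounding.}
Let every block of $\omega$ have $\ell_1$ norm at most $R^2$, and put
$\gamma=\sum_j\min(|\omega_j|/\delta,1)$. We claim that
\begin{equation}\label{eq:capped}
F(\omega)\le2(V+H)\delta^2(\gamma+1).
\end{equation}
Round toward zero to write $\omega=\omega^\flat+r$ with
$\omega^\flat\in\delta\mathbb Z^Q$. Then $\|\omega^\flat\|_0\le\gamma$ and
$\|r\|_1\le\delta\gamma$. For each block $b$, draw
$m_b=\lceil\|r_b\|_1/\delta\rceil$ random vectors. Each of them equals
$\delta\operatorname{sign}(r_j)e_j$ with probability $|r_j|/(m_b\delta)$ for
$j\in b$, and equals zero otherwise. Take all draws independent and list them
as $Z_1,\dots,Z_m$. In this step $E$ and $P$ refer to the draws alone. We have
$\sum_iEZ_i=r$ and $\sum_iP(Z_i\ne0)\le\gamma$.

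Consider the martingale
$\omega^{(i)}=\omega^\flat+\sum_{k\le i}Z_k+\sum_{k>i}EZ_k$, which starts at
$\omega$. It stays in $\BB$, since its block $b$ has $\ell_1$ norm at most
$\|\omega^\flat_b\|_1+m_b\delta\le\|\omega_b\|_1+\delta$. It ends at a grid
point, and $E\|\omega^{(m)}\|_0\le2\gamma$. Apply \eqref{eq:taylor} to each
increment. The linear terms have mean zero, and
$E\|Z_i-EZ_i\|_1^2\le4E\|Z_i\|_1^2=4\delta^2P(Z_i\neq0)$. Together with
\eqref{eq:grid}, this gives
\[
F(\omega)\le EF(\omega^{(m)})+2H\delta^2\gamma
\le V\delta^2(2\gamma+1)+2H\delta^2\gamma ,
\]
which proves \eqref{eq:capped}.

\emph{Step 3: the group penalty.}
Given $\mu=(\theta,B)\in\Theta$ and $\mu'=(\theta',B')$, split
$B=B^{in}+B^{out}$ into its entries on and off the support of $B'$. Put
$U=W_0^\top B^{out}$ and $\omega=(\theta,B^{in},U)$. Then $f_\omega=f_\mu$, and
$\|U\|_1\le\|W_0\|_1\max_k\|B_{[k,]}\|_1\le R^2$, so Step~2 applies. Summing
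over columns also gives $\|U\|_1\le R\sum_k\|B^{out}_{[,k]}\|_2$. Therefore
\[
\delta\gamma\le\delta\|\mu'\|_0+\|\theta-\theta'\|_1
+R\sum_k\|(B-B')_{[,k]}\|_2
\le\delta\|\mu'\|_0+\frac R{\lambda_*}\,\Omega(\mu-\mu').
\]
By \eqref{eq:level}, inequality \eqref{eq:capped} reads
$3F(\omega)\le(\lambda_*/R)\,\delta(\gamma+1)$. The lemma follows because
$\delta/R\le\lambda_*$.
\end{proof}

\section{Proofs of the main results}

Work on the event of Lemma~\ref{lem:dev}. For every $\mu_0\in\Umin$, the
definition of $\hat\mu$ gives
$\cE_n(\hat\mu)+\Omega(\hat\mu)\le\cE_n(\mu_0)+\Omega(\mu_0)$. Applying the
lemma to both sides, we obtain for every $\mu'$
\begin{equation}\label{eq:basic}
2\cE(\hat\mu)+3\Omega(\hat\mu)\le4\cE(\mu_0)+3\Omega(\mu_0)
+\Omega(\hat\mu-\mu')+\Omega(\mu_0-\mu')+2\lambda_*^2(\|\mu'\|_0+1).
\end{equation}
Theorem~\ref{thm:sel} uses $\mu'=\mu_0$, and Theorem~\ref{thm:err} uses
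$\mu'=0$.

\begin{proof}[Proof of Theorem~\ref{thm:sel}]
We may assume $\hat\mu\in\Theta'$. Put
\[
\mu_0=\pi(\hat\mu),\qquad h=\hat\mu-\mu_0,\qquad
\Gamma=\|f_{\hat\mu}-f_{\mu_0}\|_2,\qquad\zeta=\lambda_m\sqrt{\cT_0}.
\]
The triangle inequality in each group gives
$\Omega(\mu_0)-\Omega(\hat\mu)\le\Omega_\cA(h)-\Omega_{\cA^c}(h)$. Since
$\|\mu_0\|_0\le\cT_0$ and $\lambda_*\le\lambda_m$, inequality \eqref{eq:basic}
with $\mu'=\mu_0$ yields
\begin{equation}\label{eq:lasso}
\cE(\hat\mu)+\Omega_{\cA^c}(h)\le2B_5\eta_{net}^2+2\Omega_\cA(h)+2\zeta^2 .
\end{equation}
There are at most $2\cT_0$ active groups, and each coordinate lies in at most
two groups. By Cauchy--Schwarz, $\Omega_\cA(h)\le2\zeta\|h\|_2$. Hence, whether
or not $h$ lies in the cone of Assumption~\ref{a:re},
\begin{equation}\label{eq:cone}
\Omega_\cA(h)\le\tfrac13\Omega_{\cA^c}(h)+2\zeta\Gamma/\kappa .
\end{equation}
Insert this in \eqref{eq:lasso}. Use $B_4\le B_5$ and the three bounds
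\[
\cE(\hat\mu)\ge B_4\Big(\frac{\Gamma^2}2-\eta_{net}^2\Big),\qquad
\eta_{net}\le\frac{\zeta}{C_1},\qquad
\frac{4\zeta\Gamma}\kappa\le\frac{B_4\Gamma^2}4+\frac{16\zeta^2}{B_4\kappa^2},
\]
the second of which follows from (b) and $\nu_1\le1/2$. We obtain
$B_4\Gamma^2/4+\Omega_{\cA^c}(h)/3\le C_0\zeta^2$, and so
\begin{equation}\label{eq:fast}
\Omega_{\cA^c}(\hat\mu)=\Omega_{\cA^c}(h)\le3C_0\zeta^2,\qquad
\Gamma/\kappa\le2C_3\zeta .
\end{equation}

By (b), $3C_0\zeta^2\le3C_0C_2^2\eta_{net}^2\cT_0^{1-2\nu_2}<\Delta_{net,n}$
once $D\log n>3C_0C_2^2$. By (a), it follows that $\Omega_{\cA^c}(h)=0$ with
probability tending to one, so every inactive group of $\hat\mu$ vanishes. In
that case $h$ lies in the cone, and (c) gives
$\|h\|_2\le\Gamma/\kappa\le2C_3\zeta<2l_n$. So no active group of $\hat\mu$
vanishes, and $\cS_{\hat\mu}=\cS_{\mu_0}=\cS_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
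Inequalities \eqref{eq:cone} and \eqref{eq:fast} did not use (a). They give
$\Omega(h)\le4(C_0+C_3)\zeta^2$, so $\|h_J\|_2\le t_n$ for every group $J$.
Inactive groups of $\hat\mu$ thus have norm at most $t_n$, and active groups
have norm at least $2l_n-t_n>t_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:err}]
With $\mu'=0$, inequality \eqref{eq:basic} becomes
\begin{equation}\label{eq:slow}
\cE(\hat\mu)+\Omega(\hat\mu)\le2\cE(\mu_0)+2\Omega(\mu_0)+\lambda_*^2 .
\end{equation}
We always have $\cE(\hat\mu)\le2KG$, so the exceptional event contributes at
most $4KG/n\le\lambda_*^2$ to $E\,\cE(\hat\mu)$. Assumption~\ref{a:loss} now
gives the first bound. If $l_n\ge\lambda_m$, then
$\Omega(\mu_0)\ge2l_n\lambda_m\ge2\lambda_*^2$ on $\Umin$. Hence
$\lambda_*^2\le\iota_{net,n}/4$, which gives the second bound.
\end{proof}

\section{Verification of the example}

Nothing above depends on this section.

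\begin{proof}[Proof of Proposition~\ref{prop}]
The target $cx_1^2$ is represented exactly, with $\cS_0=(1,1,2)$ and
$\cT_0=3$. A minimal network satisfies $v(w_kB_{k1})^2=c$ for one $k$. Its
entries are bounded by $R$, so $l_n$ is a positive constant.
Assumptions~\ref{a:bd} and~\ref{a:loss} hold with fixed $K$ and $G$,
$\Lambda=1+K+|Y|$ and $B_4=B_5=1/2$. Thus (b) holds with $C_1=1$ and
$C_2=\sqrt3$. Conditions (c), for any fixed $C_3$, and (d) hold for large $n$.

\emph{One row.}
If $w=0$ at a minimizer, then $B=0$. If $w\neq0$, replace $(w,B)$ by the single
weight $\|w\|_1$ and the single row $w^\top B/\|w\|_1$, which is a convex
combination of signed rows of $B$. This keeps the function and $\|\theta\|_1$,
stays in $\Theta$, and does not increase the column penalty. It strictly lowers
the row penalty if $B$ had two or more nonzero rows. So $\hat B$ has at most
one nonzero row, and the weights attached to its zero rows vanish. At least two
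entries of $\hat w$ are thus zero, while a minimal network uses only one. Hence
$\varrho_3=0$, and \eqref{eq:printed} holds.

From now on write one-row networks as $v\sigma(wb^\top x+a_0)+a_1$ with a
scalar $w$. Changing the signs of both $w$ and $b$ if necessary, we take
$w\ge0$.

\emph{Assumption~\ref{a:re}.}
Apply \eqref{eq:slow} to the minimal network with $v=w=b_1=60$, whose penalty
is at most $240\lambda$. With probability tending to one, $\hat\mu$ lies in the
set $\Theta'$ of one-row networks with $\|\mu\|_1\le540$ and
$\cE(\mu)\le540\lambda$. In particular, the constraints defining $\Theta$ are
inactive.

Suppose a one-row network equals $cx_1^2$ on the cube. Comparing polynomials on
an open set where the unit is active shows that $b_2=b_3=a_0=a_1=0$, $b_1>0$
and $vw^2b_1^2=c$. If its $\ell_1$ norm is at most $540$, then $v$ and $b_1$
are bounded away from zero, and $w^2\ge60^5/540^3>4$. By compactness, the
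members of $\Theta'$ approach such networks uniformly as $n\to\infty$.

For large $n$ and $\mu\in\Theta'$, let $\pi(\mu)$ keep $v$ and $w$, set
$a_0=a_1=0$, and set $b=b_*e_1$ with $b_*=\sqrt{c/v}/w\le R$. Let $\pi$ be
constant off $\Theta'$. The difference $\mu-\pi(\mu)$ has coordinates
$h=(b_1-b_*,b_2,b_3,a_0,a_1)$, and $h\to0$ uniformly. Moreover
\[
f_\mu-f_0=h^\top\phi+O(\|h\|_2^2),\qquad
\phi=\frac{2c}{b_*}\Big(x_1^2,\ x_1x_2,\ x_1x_3,\ \frac{x_1}w,\
\frac{b_*}{2c}\Big)^\top .
\]
These five monomials are linearly independent. So the eigenvalues of
$\Sigma=\int_{[0,1]^3}\phi\phi^\top dx$ are bounded away from $0$ and $\infty$,
uniformly on $\Theta'$. This proves Assumption~\ref{a:re}, even without the
cone restriction. By \eqref{eq:fast}, which did not use (a), we have
$\|h\|_2=O(\lambda)$ at $\hat\mu$ with probability tending to one.

\emph{Stationarity.}
In the five coordinates of $h$, we have $\nabla f_{\hat\mu}=\phi+O(\lambda)$.
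If the positive part in $\nabla f_{\hat\mu}$ is dropped, the result is a
polynomial of degree at most two with bounded coefficients. This changes
$\nabla f_{\hat\mu}$ by $O(\lambda)$, and only on a strip $x_1\le O(\lambda)$.
Hence
$\Pn(\varepsilon\nabla f_{\hat\mu})=O_P(n^{-1/2}+\lambda^2)=o_P(\lambda)$, and
the gradient of the empirical loss is $\Sigma h+o_P(\lambda)$.

Put $z=h/\lambda$. Since $b/\|b\|_2=e_1+o(1)$, stationarity gives
\[
-\Sigma z=(1+\tau,s_2,\dots,s_5)^\top+o_P(1),\qquad |s_j|\le1,\quad s_jz_j=|z_j| .
\]
Let $\bar z=(z_2,\dots,z_5)^\top$ and $s=(s_2,\dots,s_5)^\top$, and let
$\bar\Sigma$ be the Schur complement of $\Sigma_{11}$, which is positive
definite. Eliminating $z_1$ gives
\[
\bar\Sigma\bar z=(1+\tau)q-s+o_P(1),\qquad
q=\Big(\frac{\Sigma_{j1}}{\Sigma_{11}}\Big)_{j\ge2}
=\Big(\frac58,\ \frac58,\ \frac5{4w},\ \frac{5b_*}{6c}\Big)^\top ,
\]
and $\|q\|_\infty=5/8$ because $w>2$ and $b_*\le600$.

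If $\tau<3/5$, the inequality
$0\le\bar z^\top\bar\Sigma\bar z\le\{5(1+\tau)/8-1+o_P(1)\}\|\bar z\|_1$ forces
$\bar z=0$ with probability tending to one, so (a) holds. If $\tau>3/5$, then
$\bar z=0$ requires $s_2=5(1+\tau)/8+o_P(1)$. As $|s_2|\le1$, this has
probability tending to zero. Finally, $v$, $w$ and $b_1$ are nonzero, so
$\cS_{\hat\mu}=\cS_0$ only if $\bar z=0$.
\end{proof}

\end{document}
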